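# Exact almost sure rates for recursive kernel estimators on arbitrary compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact almost sure size of the maximal error of recursive kernel density and regression estimators over an arbitrary compact set. One normalization, built on covering numbers, covers every set, from a single point to a full domain. For the density we locate the bandwidth threshold below which this law fails, and we compute the limits at and below the threshold. For the regression we give a necessary and sufficient condition on the tails of the response.

**Key words:** Recursive kernel estimators, Law of the iterated logarithm, Uniform convergence, Covering numbers, Moment conditions.

**Index**

1. Introduction
2. Density estimation
3. Regression estimation
4. Proofs
5. Examples
6. Appendix

## 1. Introduction

A recursive kernel estimator smooths each observation with its own bandwidth, so that it can be updated without going back to the data. Such an estimator is followed along a single growing sample, and usually at many points at once. The relevant measure of accuracy is then the almost sure size of the largest error over those points.

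The construction goes back to Wolverton and Wagner (1969). At a fixed point, laws of the iterated logarithm were obtained by Deheuvels (1974), Wegman and Davies (1979) and Roussas (1992). Mokkadem, Pelletier and Slaoui (2009) found the limit set for a large class of weights. Amiri (2010), our starting point, treats a parametric family of density and regression estimators. He assumes $nh_n^{d+2}\to\infty$ and, for the regression, an exponential moment. Pointwise extensions to functional covariates and to time series are due to Amiri, Crambes and Thiam (2014) and Huang, Chen and Wu (2014).

Less is known about the maximal error. The uniform deviation principles of Mokkadem, Pelletier and Thiam (2006) concern scales larger than the almost sure one, and Formica, Ostrovsky and Sirota (2024) give tail bounds. We know of no exact uniform rate for recursive estimators.

For nonrecursive estimators, exact rates were found at a point by Hall (1981) and Arcones (1997), and on domains by Stute (1982), Einmahl and Mason (2000) and Giné and Guillou (2002). Poisson-type regimes appear in Deheuvels and Mason (1992) and Arcones (1997). Hall (1991) obtained a pointwise nonrecursive regression law under a finite variance.

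This paper improves the two theorems of Amiri (2010) in three ways.

- The point is replaced by any compact set, and both the upper and the lower limit of the maximal error are found.
- For the density, the bandwidth condition is weakened to the sharp one, and exact constants are also obtained when it fails.
- For the regression, the exponential moment is replaced by a necessary and sufficient condition.

The general scheme of blocking and discretization is that of the nonrecursive papers just quoted. Sections 2 and 3 state the results and Section 4 proves them. Section 5 gives examples, and the classical tools are collected in the Appendix.

## 2. Density estimation

### 2.1. Notation and assumptions

Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with density $f$. For a function $H$ on $\mathbb R^d$, write $H_i(x)=H((x-X_i)/h_i)$. Given weights $w_i>0$, set
$$f_n(x)=\frac1{W_n}\sum_{i=1}^n w_iK_i(x),\qquad W_n=\sum_{i=1}^n w_ih_i^d .$$
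Amiri's estimator $f_n^\ell$, $\ell\in[0,1]$, corresponds to $w_i=h_i^{-d\ell}$.

Fix a nonempty compact set $D\subset\mathbb R^d$. Let $N(h)$ be the least number of closed balls of radius $h$, centred in $D$, that cover $D$. Reading $\ln\ln n$ as $1$ for $n\le15$, put
$$a_n=nh_n^d,\qquad N_n=N(h_n),\qquad L_n=\ln N_n+\ln\ln n,\qquad \kappa=\liminf_{n}\frac{\ln N_n}{L_n}.$$

**Assumption $\mathcal K$.**

- (i) $K$ is Borel and integrable, $\int K=1$, and $|K(u)|\le G(\|u\|)$, where $G:[0,\infty)\to[0,\infty)$ is nonincreasing and $t^dG(t)\to0$ as $t\to\infty$.
- (ii) If $D$ is infinite, then $K$ is Lipschitz, $\|\nabla K(u)\|\le G(\|u\|)$ a.e., and $\int G(\|u\|)\,du<\infty$.

**Assumption $\mathcal H$.**

- (i) $h_n\downarrow0$, and $(h_n^d)$ is regularly varying with index $-\nu$, where $0\le\nu\le1$.
- (ii) $(w_n)$ is regularly varying with index $\omega$, and $p:=1-\nu+\omega$ and $q:=1-\nu+2\omega$ are positive.

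**Assumption $\mathcal P$.** $f$ is positive and continuous at every point of $D$.

Amiri's kernels satisfy $\mathcal K$(i). He assumes that $n^{-1}\sum_{i\le n}(h_i/h_n)^r$ has a finite limit $\beta_r$ for $r\le d+2$. By the converse half of Karamata's theorem, this implies $\mathcal H$ with $\nu<1$, $p=1/\beta_{d(1-\ell)}$ and $q=1/\beta_{d(1-2\ell)}$. Our assumptions leave out discontinuous kernels on infinite sets, and the boundary case $\ell=0$, $\nu=1$.

### 2.2. Main results

We say that random functions $T_n$ on $D$ *obey the exact law* if, almost surely and for each sign,
$$\limsup_{n}\sup_{D}(\pm T_n)=1,\qquad \liminf_{n}\sup_D(\pm T_n)_+=\liminf_n\sup_D|T_n|=\sqrt\kappa. \tag{2.1}$$

Let $\sigma_f^2(x)=(p^2/q)\|K\|_2^2f(x)$. For bounded integrable $H\ge0$, and for $K\ge 0$, define
$$\Lambda_H(t)=\int_{\mathbb R^d}\int_0^1\big(e^{tsH(u)}-1\big)\frac{ds}{s}\,du,\qquad I(y)=\sup_{t\in\mathbb R}\{ty-\Lambda_K(t)\}.$$
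The derivative $\Lambda_K'$ increases from $0$ to $\infty$, $\Lambda_K'(0)=1$, and $\Lambda_K(-\infty)=-\infty$. Hence $I$ is continuous on $(0,\infty)$. It decreases strictly from $\infty$ to $0$ on $(0,1]$ and increases strictly to $\infty$ on $[1,\infty)$.

**Theorem 2.1.** *Assume $\mathcal K$, $\mathcal H$ and $\mathcal P$.*

*(a) If $a_n/L_n\to\infty$, then*
$$\sqrt{\frac{a_n}{2L_n}}\;\frac{f_n-Ef_n}{\sigma_f}\quad\text{obeys the exact law.} \tag{2.2}$$

*(b) Let $K\ge0$ and $a_n/L_n\to\alpha\in(0,\infty)$. Let $y_-(x)<1<y_+(x)$ be the two roots of $I(y)=\omega/(\alpha f(x))$. Then, for each sign,*
$$\limsup_n\,\sup_{x\in D}\,\pm\Big(\frac{f_n(x)}{f(x)}-y_\pm(x)\Big)=0\quad a.s.$$

*(c) Let $K\ge0$, $a_n/L_n\to0$ and $\liminf a_n>0$. Then, with $\|K\|_\infty$ the essential supremum,*
$$\limsup_n\frac{a_n\ln(L_n/a_n)}{L_n}\,\sup_Df_n=\omega\|K\|_\infty\quad a.s.$$

For $D=\{x\}$, part (a) contains Theorem 2.1(a) of Amiri (2010). That special case also follows from Kolmogorov's law of the iterated logarithm, and we do not claim it as new. The gap between the two limits in (2.1) is analogous to the one found by Book and Shore (1978) for Brownian increments.

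**Corollary 2.2.** *Assume $\mathcal K$, $\mathcal H$, $\mathcal P$, $K\ge0$, $\liminf a_n>0$ and $a_n/L_n\to\alpha\in[0,\infty]$. Then (2.2) holds if and only if $\alpha=\infty$. The same condition is necessary and sufficient for $\sup_D|f_n-f|\to0$ a.s.*

We now include the bias. Call $D$ *homogeneous* in either of two cases:

- $D$ is finite. We then put $l_n=\ln\ln n$.
- For some $s>0$, every set $D\cap\bar B(x,\rho)$ with $x\in D$ and $\rho>0$ has box dimension $s$. We then put $l_n=s\ln n/(d+4)$.

Closures of bounded open sets are homogeneous. Write $b_\psi=\frac12\sum_{j,k}\partial_j\partial_k\psi\int u_ju_kK(u)\,du$.

**Corollary 2.3.** *Assume $\mathcal K$, $\mathcal H$, $\mathcal P$. Let $D$ be homogeneous, let $K$ be symmetric with $\int\|u\|^2|K|<\infty$, and let $f$ be $C^2$ with bounded second derivatives. If $h_n\sim c(l_n/n)^{1/(d+4)}$ with $c>0$, then*
$$\limsup_n\Big(\frac n{l_n}\Big)^{\frac2{d+4}}\sup_D\pm(f_n-f)=\max_D\Big\{\sqrt2\,c^{-d/2}\sigma_f\pm\frac{2p}{q}c^2b_f\Big\}\quad a.s. \tag{2.3}$$
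*If $D$ is infinite, the upper limit is a limit.*

For one point this is Theorem 2.1(b) of Amiri (2010), where the factor $c^{d/2}$ in the stochastic term should read $c^{-d/2}$.

## 3. Regression estimation

### 3.1. Notation and assumptions

Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d., with $Y$ real. The variable $Y$ plays the role of the transformed response $m(Y)$ in Amiri (2010). Put $r(x)=E(Y\mid X=x)$, $V(x)=\operatorname{Var}(Y\mid X=x)$, $\varphi=rf$, and
$$\varphi_n=\frac1{W_n}\sum_{i=1}^nw_iY_iK_i,\qquad r_n=\frac{\varphi_n}{f_n},\qquad \bar r_n=\frac{E\varphi_n}{Ef_n},\qquad \sigma_r^2=\frac{p^2}{q}\|K\|_2^2\frac Vf .$$

**Assumption $\mathcal R$.**

- (i) $EY^2<\infty$, the functions $r$ and $V$ are continuous at every point of $D$, and $V>0$ on $D$.
- (ii) For every $R>0$,
$$\sup_{x\in D}h_n^{-d}E\big[Y^2;\ \|X-x\|\le Rh_n,\ |Y|>\sqrt{a_n}/L_n\big]\to0 .$$

Part (ii) is a Lindeberg condition. When $\nu<1$ it holds if $Y^2$ is uniformly integrable under the conditional laws given $X=z$, for $z$ near $D$. It also holds if $E|Y|^\gamma<\infty$ for some $\gamma>2/(1-\nu)$.

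Finally, let $\tau_n=\sqrt{a_nL_n}$ and
$$\Sigma=\sum_{n\ge1}P\Big\{G\Big(\frac{\operatorname{dist}(X,D)}{h_n}\Big)|Y|>\tau_n\Big\}.$$

### 3.2. Main results

**Theorem 3.1.** *Assume $\mathcal K$, $\mathcal H$ with $0<\nu<1$, $\mathcal P$ and $\mathcal R$(i). Put $T_n^r=\sqrt{a_n/(2L_n)}\,(r_n-\bar r_n)/\sigma_r$.*

*(a) If $\Sigma<\infty$, then $\limsup_n\sup_D|T^r_n|\le1$ a.s. If $\mathcal R$(ii) also holds, then $T_n^r$ obeys the exact law.*

*(b) Suppose that $|K(u)|\ge G(A\|u\|)/A$ for some $A\ge1$ and all $u$. If $\Sigma=\infty$, then $\limsup_n\sup_D|T_n^r|=\infty$ a.s.*

*(c) Suppose that $\Sigma<\infty$, that $\mathcal R$(ii) and the hypotheses of Corollary 2.3 hold, and that $\varphi$ is $C^2$ with bounded second derivatives. Then the conclusions of that corollary hold with $f_n-f$, $\sigma_f$, $b_f$ replaced by $r_n-r$, $\sigma_r$, $(b_\varphi-rb_f)/f$.*

With the obvious choices of $G$, the hypothesis on $K$ in (b) holds for the Gaussian kernel and for compactly supported kernels bounded away from zero near the origin.

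An exponential moment implies both $\Sigma<\infty$ and $\mathcal R$(ii). So for $D=\{x\}$ and $V(x)>0$, part (c) contains Theorem 3.1 of Amiri (2010), with the same correction to the power of $c$. Section 5 turns $\Sigma<\infty$ into an explicit moment condition.

## 4. Proofs

The letter $C$ denotes constants that do not depend on $n$, $i$ or $x$. A bounded integrable function $H$ with $\|u\|^dH(u)\to0$ at infinity is called *admissible*. Bochner's lemma (Lemma 6.1) applies to such functions. Put
$$\bar G(u)=G((\|u\|-1)_+),\qquad v_n=\sum_{i\le n}w_i^2h_i^d,\qquad \chi_n=\sqrt{2v_nL_n}.$$
Since $\bar G(u)\le C(1+\|u\|)^{-d}$, the function $\bar G^2$ is admissible. Karamata's theorem gives
$$W_n\sim w_na_n/p,\qquad v_n\sim w_n^2a_n/q, \tag{4.1}$$
so these sequences are regularly varying with indices $p$ and $q$. For regular variation we refer to Bingham, Goldie and Teugels (1987).

An *$h$-net* is a maximal subset of $D$ whose points are more than $h$ apart. It has at least $N(h)$ points. Comparing volumes, a $\rho h$-net with $\rho\le1$ has at most $(3/\rho)^dN(h)$ points, and $N_nh_n^d\le C$. Thus $L_n$ is nondecreasing, slowly varying and $O(\ln n)$.

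For $\lambda>1$ we write $n_k=\lfloor\lambda^k\rfloor$. Because $N_ne^{-L_n}=1/\ln n$ for large $n$,
$$\sum_kN_{n_k}e^{-L_{n_k}}=\infty,\qquad \sum_kN_{n_k}e^{-(1+\varepsilon)L_{n_k}}<\infty\quad(\varepsilon>0). \tag{4.2}$$

We shall also use the following fact.

**(S)** *Given $R\ge1$ and $\delta,\gamma\in(0,1)$, there is $c_1>0$ such that, for large $n$, the set $D$ contains points $x_1,\dots,x_J$ with $c_1N_n\le J\le N_n$ and the following property. For each $i\in(\delta n,n]$, the events $\{\|X_i-x_j\|\le Rh_i\}$, $j\le J$, are disjoint, and their union has probability at most $\gamma$.*

Indeed, $h_i\le C_\delta h_n$ for these $i$, and a $2RC_\delta h_n$-net has at least $N_n/C$ points. Keep $\lceil c_1N_n\rceil$ of them. The union then has probability at most $C(c_1N_n+1)h_n^d$, which is below $\gamma$ for small $c_1$ and large $n$.

### 4.1. Proof of Theorem 2.1

We begin with two statements that will also serve for the regression. For $x\in D$ let
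$$\|\phi\|_{x,n}=|\phi(x)|+\sup_{y\in D,\ 0<\|y-x\|\le h_n}\frac{|\phi(y)-\phi(x)|}{(\|y-x\|/h_n)^{1/2}},$$
an empty supremum being $0$.

**Lemma 4.1.** *Let $n$ be large, $x\in D$ and $\mathcal I\subset\{1,\dots,n\}$. Let $(X_i,\eta_i)$, $i\in\mathcal I$, be independent, with $\eta_i$ real,*
$$w_i\bar G_i(x)|\eta_i|\le b,\qquad \sum_{i\in\mathcal I}w_i^2E\big[\bar G_i(x)^2\eta_i^2\big]\le s.$$
*Put $S_j=\sum_{i\in\mathcal I,\,i\le j}w_i(K_i\eta_i-EK_i\eta_i)$. There is $C_0=C_0(d)$ such that, for $t>0$,*
$$P\big(\max_j\|S_j\|_{x,n}>C_0t\big)\le2\min\big\{e^{-t^2/(2s+bt)},\ (es/(bt))^{t/b}\big\}.$$

*Proof.* If $D$ is finite, the norm reduces to $|\phi(x)|$ for large $n$, and Theorem 6.2 applies on the real line.

Otherwise consider $u\mapsto w_i\eta_iK_i(x+h_nu)$ on the unit ball. As $h_n\le h_i$, this function and its gradient are bounded by $w_i\bar G_i(x)|\eta_i|$. Up to a constant, so is its norm in the Sobolev space $W^{1,2d}$ of the ball. That space is isometric to a closed subspace of an $L^{2d}$ space, so Theorem 6.2 applies in it. By Morrey's inequality its norm dominates the Hölder norm of order $1/2$, up to a constant. ∎

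**Proposition 4.2.** *Let $(X_i,\zeta_i)$ be independent, with $\zeta_i\in\mathbb R^2$, and let $\theta:D\to\mathbb R^2$ be continuous. Suppose that:*

- *(i) $\sup_{x\in D}\bar G_i(x)\|\zeta_i\|\le t_i$ for constants $t_i=o(\sqrt{a_i/L_i})$;*
- *(ii) $f(z)E(\|\zeta_i\|^2\mid X_i=z)\le g(z)$, where $g$ is integrable and continuous at every point of $D$;*
- *(iii) $\Gamma_i(x):=h_i^{-d}\operatorname{Var}(K_i(x)\,\theta(x)\cdot\zeta_i)$ satisfies $\limsup_i\sup_D\Gamma_i\le1$.*

*Put $S_n=\sum_{i\le n}w_i(K_i\zeta_i-EK_i\zeta_i)$ and $T_n=\theta\cdot S_n/\chi_n$. Then $\limsup_n\sup_D|T_n|\le1$ a.s. If $\Gamma_i\to1$ uniformly on $D$, then $T_n$ obeys the exact law.*

*Proof.* The sequence $v_n/L_n$ is regularly varying with positive index, so (i) and (4.1) give
$$b_n:=\max_{i\le n}w_it_i=o\big(\sqrt{v_n/L_n}\big).$$
By (ii) and Lemma 6.1, $E[\bar G_i(x)^2\|\zeta_i\|^2]\le Ch_i^d$ on $D$. For fixed $\varepsilon>0$, the choices $s=\varepsilon^2v_n$, $b=O(b_n)$ and $t=2\varepsilon\chi_n$ give
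$$e^{-t^2/(2s+bt)}\le e^{-3L_n}\quad\text{for large }n. \tag{4.3}$$

*Step 1: oscillations.* Let $D_k$ be a $\rho h_{n_k}$-net. At each $x\in D_k$, apply Lemma 4.1 to each coordinate, once with $\mathcal I=[1,n_k]$ and once with $\mathcal I=(n_{k-1},n_k]$. We may take $s=Cv_{n_k}$ in the first case and $s=C(1-\lambda^{-q})v_{n_k}$ in the second. By (4.2), (4.3) and the Borel–Cantelli lemma, a.s. for large $k$,
$$\|S_{n_k}(x)\|\le C\chi_{n_k},\qquad \|S_n(y)-S_{n_k}(x)\|\le C\big(\sqrt\rho+\sqrt{1-\lambda^{-q}}\big)\chi_{n_k}$$
whenever $x\in D_k$, $y\in D$, $\|y-x\|\le\rho h_{n_k}$ and $n_{k-1}<n\le n_k$. Here $C$ does not depend on $\rho$ or $\lambda$.

Now $\theta$ is uniformly continuous and $\chi_{n_{k-1}}/\chi_{n_k}\to\lambda^{-q/2}$. Given $\varepsilon>0$, we can therefore fix $\rho$ and $\lambda$ so that, a.s. for large $k$ and all such $x,y,n$,
$$|T_n(y)-T_{n_k}(x)|\le\varepsilon. \tag{4.4}$$

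*Step 2: upper bounds.* By (iii), $\operatorname{Var}(\chi_nT_n(x))\le(1+o(1))v_n$ uniformly on $D$. Theorem 6.2 on the real line gives, for fixed $t>0$,
$$P\big(\max_{D_k}|T_{n_k}|>t\big)\le CN_{n_k}\exp\{-(t^2-o(1))L_{n_k}\}.$$
For $t>1$ this is summable. With (4.4), we obtain $\limsup_n\sup_D|T_n|\le1$.

Both $\ln N_n$ and $L_n$ vary by $O(1)$ over $(n_{k-1},n_k]$. Hence $\ln N_{n_k}/L_{n_k}\to\kappa$ along a subsequence. For $t>\sqrt\kappa$ the probability above tends to $0$ along that subsequence, so a.s. $\max_{D_k}|T_{n_k}|\le t$ infinitely often. With (4.4), $\liminf_n\sup_D|T_n|\le\sqrt\kappa$.

*Step 3: decoupling.* Assume now that $\Gamma_i\to1$ uniformly. Take the points given by (S), with $1/\delta$ an integer and $\gamma\le1/2$. For $\delta n<i\le n$ let
$$\xi_{ij}=w_iK_i(x_j)\,\theta(x_j)\cdot\zeta_i\,\mathbf 1\{\|X_i-x_j\|\le Rh_i\}.$$
Let $\iota_i$ be the index $j$ for which the indicator equals $1$, with $\iota_i=\infty$ if there is none. On an enlarged space take variables $\tilde\xi_{ij}$ having the law of $\xi_{ij}$ given $\iota_i\ge j$. They are chosen independently of each other and of the sample, and afresh for each $n$. Set
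$$\xi'_{ij}=\xi_{ij}+\tilde\xi_{ij}\mathbf 1\{\iota_i<j\},\qquad T'_{nj}=\chi_n^{-1}\sum_{\delta n<i\le n}(\xi'_{ij}-E\xi'_{ij}).$$

On $\{\iota_i<j\}$ we have $\xi'_{ij}=\tilde\xi_{ij}$. On $\{\iota_i\ge j\}$ we have $\xi'_{ij}=\xi_{ij}$ and $\xi'_{i1}=\dots=\xi'_{i,j-1}=0$. In both cases the conditional law of $\xi_{ij}'$ given $\xi'_{i1},\dots,\xi'_{i,j-1}$ is the law of $\tilde\xi_{ij}$. So the $\xi'_{ij}$ are independent, and hence so are $T'_{n1},\dots,T'_{nJ}$. Moreover, $E(\xi'_{ij}-\xi_{ij})^2\le2\gamma E\xi_{ij}^2$.

The variable $\chi_n(T_n(x_j)-T'_{nj})$ is thus a sum over $i\le n$ of independent centred terms of size $O(b_n)$. By Lemma 6.1 its variance is at most
$$C\Big(\delta^q+\int_{\|u\|>R}K^2+\gamma+o(1)\Big)v_n .$$
Given $\varepsilon\in(0,1/2)$, choose $\delta,R,\gamma$ so that this is at most $\varepsilon^2v_n$ for large $n$. By (4.3),
$$P\big(\max_j|T_n(x_j)-T'_{nj}|>2\varepsilon\big)\le2e^{-2L_n}. \tag{4.5}$$

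*Step 4: lower bounds.* For large $n$ the standard deviation of $\chi_nT'_{nj}$ is at least $(1-2\varepsilon)\sqrt{v_n}$. Theorem 6.3 and independence give, for fixed $t>0$,
$$P\big(\max_jT'_{nj}\le(1-2\varepsilon)t\big)\le\exp\big\{-c_1N_ne^{-(t^2+o(1))L_n}\big\}. \tag{4.6}$$

Let $t<1$. The right side is then eventually at most $\exp(-c_1/\ln n)$. Along $n=\delta^{-k}$ the events in (4.6) are independent, so a.s. infinitely many of them fail. With (4.5), this gives $\limsup_n\sup_DT_n\ge(1-2\varepsilon)t-2\varepsilon$.

Let $t^2<\kappa$. The right side of (4.6) is then eventually at most $e^{-2L_n}$, which is summable along the sequence $n_k$ of Step 1. By (4.5), and (4.4) used twice, $\liminf_n\sup_DT_n\ge(1-2\varepsilon)t-4\varepsilon$.

Let $\varepsilon\downarrow0$, and let $t$ increase to $1$ and to $\sqrt\kappa$ respectively. Replacing $\theta$ by $-\theta$ gives the other sign. ∎

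**Proof of (a).** Take $\zeta_i=(1,0)$, $t_i=G(0)$, $g=f$ and $\theta=(\|K\|_2^{-1}f^{-1/2},0)$. Lemma 6.1 shows that $\Gamma_i\to1$ uniformly. By (4.1), $\chi_n/W_n\sim(p/\sqrt q)\sqrt{2L_n/a_n}$, and (2.2) follows.

**Proof of (b).** In (b) and (c) we must have $\nu=1$, so $\omega=p>0$. Consequently $\max_{i\le n}|w_i/w_n-(i/n)^\omega|\to0$. For admissible $H$ with $0\le H\le\sup K$, and for $0\le\delta<1$, put
$$U_n^{H,\delta}(x)=\sum_{\delta n<i\le n}\frac{w_i}{w_n}H_i(x),\qquad s_n(x)=\frac{a_nf(x)}\omega .$$
Then $f_n/f=(1+o(1))U_n^{K,0}/s_n$.

Fix $t\in\mathbb R$ and let $e_i=E\exp(tw_iH_i(x)/w_n)-1$. We have $|e_i|\le Ch_i^dw_i/w_n$. It follows that $\max_{i\le n}|e_i|\to0$, and that $\sum_{i\le\delta'n}|e_i|\le C\delta'^{\,\omega}a_n$ for each $\delta'\in(0,1]$ and large $n$. For $\delta'n<i\le n$, Lemma 6.1 gives, uniformly,
$$e_i=\frac{a_nf(x)}i\Big(\int\big(e^{t(i/n)^\omega H(u)}-1\big)du+o(1)\Big).$$
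Passing to the limit in the Riemann sum, we get, uniformly on $D$,
$$s_n(x)^{-1}\ln E\exp\big(tU_n^{H,\delta}(x)\big)\to\Lambda_H(t)-\Lambda_H(\delta^\omega t). \tag{4.7}$$

Let $I_{H,\delta}$ be the Legendre transform of the right side. As $\|H-K\|_1+\delta\to0$, the right side tends to $\Lambda_K$ locally uniformly. Hence $I_{H,\delta}\to I$ locally uniformly on $(0,\infty)$, because the maximizing $t$ stay bounded by concavity.

Let $y$ range over a compact subset of $(1,\infty)$ for the sign $+$, or of $(0,1)$ for the sign $-$, and let $\|H-K\|_1+\delta$ be small. Theorem 6.4 applies along any sequence of points of $D$ and gives
$$s_n(x)^{-1}\ln P\big\{\pm\big(U_n^{H,\delta}(x)/s_n(x)-y\big)>0\big\}\to-I_{H,\delta}(y).$$
The convergence is therefore uniform in $x$. It is uniform in $y$ too, by monotonicity in $y$ and continuity of the limit.

The functions $y_\pm$ are continuous, $s_n(x)I(y_\pm(x))\sim L_n$, and $I$ is strictly monotone on each side of $1$. So for each small $\varepsilon>0$ there is $\gamma>0$ with the following property. If $\|H-K\|_1+\delta$ is small enough, then for large $n$ and all $x\in D$,
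$$P\Big\{\pm\Big(\frac{U_n^{H,\delta}(x)}{s_n(x)}-y_\pm(x)\Big)>\varepsilon\Big\}\le e^{-(1+\gamma)L_n}, \tag{4.8}$$
$$P\Big\{\pm\Big(\frac{U_n^{H,\delta}(x)}{s_n(x)}-y_\pm(x)\Big)>-\varepsilon\Big\}\ge e^{-L_n}. \tag{4.9}$$

*Upper bound.* If $D$ is finite, let $H^\pm=K$. Otherwise let $H^+(u)$ and $H^-(u)$ be the supremum and infimum of $K$ on $\bar B(u,\rho)$, so that $|H^\pm-K|\le\rho\bar G$. For $x,y\in D$ with $\|x-y\|\le\rho h_n$ and $n$ large,
$$U_n^{H^-,0}(x)\le U_n^{K,0}(y)\le U_n^{H^+,0}(x).$$
Take $\rho$ small, and use (4.8) and (4.2) on a $\rho h_{n_k}$-net. The upper limit in (b), taken along $n_k$, is then at most $\varepsilon$. Now $W_nf_n(x)$ is nondecreasing in $n$, and $W_{n_k}/W_{n_{k-1}}\to\lambda^\omega$. Letting $\lambda\downarrow1$ and $\varepsilon\downarrow0$ shows that the full upper limit is at most $0$.

*Lower bound.* Take $H=K\mathbf 1_{\{\|u\|\le R\}}$ with $R$ large, let $1/\delta$ be a large integer, and take the points of (S). By Lemma 6.5, the event in (4.9) occurs at some $x_j$ with probability at least $1-\exp(-c_1/\ln n)$. Along $n=\delta^{-k}$ these occurrences are independent, so a.s. there are infinitely many.

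It remains to control $\Delta=U_n^{K,0}(x_j)-U_n^{H,\delta}(x_j)$. This is a sum of independent variables with values in $[0,C]$, and $E\Delta\le C(\delta^\omega+\|H-K\|_1+o(1))a_n$. Recall that $s_n\asymp a_n\asymp L_n$. For $R$ and $1/\delta$ large enough, (6.1) gives $P(\Delta>\varepsilon s_n(x_j))\le e^{-2L_n}$. By (4.2), the upper limit in (b) is at least $-2\varepsilon$.

**Proof of (c).** Put $m_n=L_n/\ln(L_n/a_n)$. This sequence is slowly varying and tends to infinity. Also $m_n=o(L_n)$ and $m_n\ln(m_n/a_n)\sim L_n$. Since $a_nf_n=(\omega+o(1))U_n^{K,0}$, we must show that $\limsup_n\sup_DU_n^{K,0}/m_n=\|K\|_\infty$.

Take $H^+$ as above, with $\rho=1$. For large $n$, the terms of $U_n^{H^+,0}(x)$ are a.s. at most $(1+\varepsilon)\|K\|_\infty$, and its mean is $O(a_n)$. By (6.1),
$$P\big\{U_n^{H^+,0}(x)>(1+\varepsilon)^2\|K\|_\infty m_n\big\}\le(Ca_n/m_n)^{(1+\varepsilon)m_n}=e^{-(1+\varepsilon+o(1))L_n}.$$
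The upper bound follows as in (b).

For the lower bound, choose a bounded Borel set $F$ of positive measure on which $K\ge(1-\varepsilon)\|K\|_\infty$. Let $n=n_k$, and take the points of (S) with $\delta<1/\lambda$ and $F\subset\bar B(0,R)$. For each $j$, count the $i\in(n_{k-1},n_k]$ with $(x_j-X_i)/h_i\in F$. This count stochastically dominates a binomial variable with mean $\mu\asymp a_n$ and success probability tending to $0$. It therefore reaches $l=\lceil(1-\varepsilon)m_n\rceil$ with probability at least
$$(\mu/l)^le^{-2\mu}=e^{-(1-\varepsilon+o(1))L_n}.$$
By Lemma 6.5 and independence of the blocks, a.s. for infinitely many $k$ some count reaches $l$. For such $k$,
$$\sup_DU_n^{K,0}\ge(1-\varepsilon)^2(\lambda^{-\omega}-o(1))\|K\|_\infty m_n.$$
Let $\varepsilon\downarrow0$ and $\lambda\downarrow1$. ∎

### 4.2. Proof of Corollaries 2.2 and 2.3

By Lemma 6.1, $Ef_n\to f$ uniformly on $D$. The consistency statement of Corollary 2.2 can then be read off from the three parts of Theorem 2.1. It remains to see that (2.2) fails when $\alpha<\infty$.

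If $\alpha=0$, part (c) shows that the supremum of the function in (2.2) has infinite upper limit.

Let $0<\alpha<\infty$. For $t>0$ we have $\Lambda_K(t)>t+t^2\|K\|_2^2/4$, so $I(y)<(y-1)^2/\|K\|_2^2$ for $y>1$. Here $p^2/q=\omega/2$, and therefore $\min_D\sqrt{\alpha/2}\,f\,(y_+-1)/\sigma_f>1$. By (b), the upper limit exceeds $1$.

In Corollary 2.3 we have $L_n\sim l_n$ and $\nu=d/(d+4)$. The sum $\sum_{i\le n}w_ih_i^{d+2}$ has index $p-2/(d+4)=q/2>0$. Taylor's formula, dominated convergence and Karamata's theorem give, uniformly on $D$,
$$Ef_n-f=h_n^2\big((2p/q)\,b_f+o(1)\big). \tag{4.10}$$
Also $\sqrt{2L_n/a_n}\sim\sqrt2\,c^{-d/2}(l_n/n)^{2/(d+4)}$. The upper bound in (2.3) now follows from (2.2).

For the lower bound, let $x_0$ be a point where the maximum in (2.3) is attained. Apply (2.2) to $D\cap\bar B(x_0,\rho)$, whose normalizing sequence is again equivalent to $l_n$, and let $\rho\downarrow0$. If $D$ is infinite, these sets have $\kappa=1$, so the lower bound holds for the lower limit as well. ∎

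### 4.3. Proof of Theorem 3.1

The main difficulty comes from responses that are too large for Proposition 4.2 but smaller than $\tau_n$. Because the windows are nested, $\Sigma<\infty$ controls them too, as the next lemma shows. For $A>0$ put
$$\pi_n(A)=P\Big\{G\Big(\frac{\operatorname{dist}(X,D)}{Ah_n}\Big)|Y|>\frac{\tau_n}A\Big\}.$$
This is nondecreasing in $A$, and $\Sigma=\sum_n\pi_n(1)$.

**Lemma 4.3.** *The convergence of $\sum_n\pi_n(A)$ does not depend on $A$. If $\Sigma<\infty$, there is an integer $B\ge5$ such that $\sum_nL_n^{1-B}\pi_n(L_n^2)<\infty$.*

*Proof.* Both $1/h_n$ and $\tau_n$ are regularly varying with positive index. By Potter's bounds there are $\gamma>0$ and $j_0$ such that
$$\min(h_j/h_n,\ \tau_n/\tau_j)\ge\tfrac12(n/j)^\gamma\qquad(n\ge j\ge j_0).$$
Let $A'\ge1$ and $j=\lfloor n(2A')^{-1/\gamma}\rfloor$. If $j\ge j_0$, then $h_j\ge A'h_n$ and $\tau_j\le\tau_n/A'$, so $\pi_n(AA')\le\pi_j(A)$. Each $j$ arises from at most $(2A')^{1/\gamma}+1$ values of $n$. This proves the first claim.

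For the second, group the $n$ according to $l=\lceil L_n\rceil$, and take $A=1$, $A'=l^2$. Since $L_n=O(\ln n)$, only finitely many $n$ have $j<j_0$. Apart from those, group $l$ contributes at most $Cl^{1-B+2/\gamma}\Sigma$. This is summable in $l$ when $B$ is large. ∎

**Proof of (a).** Put
$$Z_i=(1,Y_i),\qquad g=f\,(1+r^2+V),\qquad \theta=\frac{(-r,1)}{\|K\|_2\sqrt{fV}}.$$
For a sequence $\eta=(\eta_i)$ write $S_n[\eta]=\sum_{i\le n}w_i(K_i\eta_i-EK_i\eta_i)$.

Since $\nu<1$, Theorem 2.1(a) applies. Thus a.s. $f_n\to f$ and $f_n-Ef_n=O(\sqrt{L_n/a_n})$, uniformly on $D$. By Lemma 6.1, $\bar r_n\to r$ uniformly. Moreover,
$$f_n\,(r_n-\bar r_n)=(\varphi_n-E\varphi_n)-\bar r_n\,(f_n-Ef_n). \tag{4.11}$$
It therefore suffices to prove the assertions for $\theta\cdot S_n[Z]/\chi_n$ in place of $T_n^r$.

Let $M_i=\sup_{x\in D}\bar G_i(x)\|Z_i\|$ and $t_i=2G(0)\sqrt{a_i}/L_i$. Fix $\varepsilon>0$ and split $Z_i$ into
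$$\zeta_i=Z_i\mathbf 1\{M_i\le t_i\},\qquad \zeta_i'=Z_i\mathbf 1\{t_i<M_i\le\varepsilon\tau_i\},\qquad \zeta_i''=Z_i-\zeta_i-\zeta_i'.$$
For large $i$, the event $M_i>t_i$ forces $|Y_i|>\sqrt{a_i}/L_i$ and $\|Z_i\|\le2|Y_i|$.

The function $G$ is positive near $0$. Treating $t\le2$ and $t\ge2$ separately, we get $G((t-1)_+)\le AG(t/A)$ for all $t\ge0$, once $A$ is large. Since $\tau_i/L_i^2=o(t_i)$, Lemma 4.3 yields
$$\sum_iP(M_i>\varepsilon\tau_i)<\infty,\qquad \sum_iL_i^{1-B}P(M_i>t_i)<\infty. \tag{4.12}$$

*Small responses.* The $\zeta_i$ satisfy (i) and (ii) of Proposition 4.2. Lemma 6.1, applied to $f$, $fr$ and $f(r^2+V)$, gives $h_i^{-d}E(K_i\,\theta\cdot Z_i)^2\to1$ uniformly on $D$. This implies (iii).

Suppose $\mathcal R$(ii) holds. Splitting at $\|X_i-x\|=Rh_i$, we find, uniformly on $D$,
$$h_i^{-d}E\big[K_i(x)^2\|Z_i\|^2;\ M_i>t_i\big]\le o(1)+C\int_{\|u\|>R}K^2 .$$
Here $R$ is arbitrary. Also $E|K_i(x)|\|Z_i\|\le Ch_i^d$. Hence $\Gamma_i\to1$ uniformly.

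Thus $\theta\cdot S_n[\zeta]/\chi_n$ has the behaviour claimed in (a). It does not depend on $\varepsilon$.

*Large responses.* By (4.12), a.s. only finitely many $\zeta_i''$ are nonzero. By the Cauchy–Schwarz inequality,
$$\sum_{i\le n}w_iE\|K_i(x)\zeta_i''\|\le(Cv_n)^{1/2}\Big(\sum_iP(M_i>\varepsilon\tau_i)\Big)^{1/2}=o(\chi_n).$$
Hence $\sup_D\|S_n[\zeta'']\|=o(\chi_n)$ a.s.

*Intermediate responses.* Let $n=2^k$, let $\mathcal I=(n/2,n]$, and let $D'$ be an $h_n$-net. For $i\in\mathcal I$ and $x\in D$ we have $w_i\bar G_i(x)\|\zeta_i'\|\le b:=C\varepsilon\chi_n$, with $C$ independent of $\varepsilon$. Put
$$s(x)=\sum_{i\in\mathcal I}w_i^2E\big[\bar G_i(x)^2\|\zeta_i'\|^2\big]\le Cv_n,\qquad Q_n=\sum_{i\in\mathcal I}P(M_i>t_i).$$
Let $\Omega(u)=1+\|u\|$. By Hölder's inequality,
$$s(x)^5\le\Big(\sum_{\mathcal I}w_i^2E\big[\Omega_i(x)^{d/2}\bar G_i(x)^2\|\zeta_i'\|^2\big]\Big)^4\sum_{\mathcal I}w_i^2E\big[\Omega_i(x)^{-2d}\bar G_i(x)^2\|\zeta_i'\|^2\big].$$
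The function $\Omega^{d/2}\bar G^2$ is admissible, so the first factor is at most $Cv_n^4$. The points of $D'$ are more than $h_n$ apart and $h_i\le Ch_n$, so $\sum_{x\in D'}\Omega_i(x)^{-2d}\le C$. Therefore
$$\sum_{x\in D'}s(x)^5\le Cv_n^4b^2Q_n .$$

Apply the second bound of Lemma 4.1 with $t=Bb$, to each coordinate and at each $x\in D'$. The probability that
$$\max_{j\in\mathcal I}\ \sup_D\big\|S_j[\zeta']-S_{n/2}[\zeta']\big\|>2C_0Bb$$
is at most
$$4\sum_{x\in D'}\Big(\frac{es(x)}{Bb^2}\Big)^B\le C\Big(\frac{v_n}{b^2}\Big)^{B-1}Q_n\le C_\varepsilon L_n^{1-B}Q_n .$$
By (4.12) this is summable over $n=2^k$. Since $\chi_{2^k}$ grows geometrically, adding up the blocks gives
$$\limsup_n\sup_D\|S_n[\zeta']\|/\chi_n\le C\varepsilon\quad a.s.,$$
with $C$ independent of $\varepsilon$. Letting $\varepsilon\downarrow0$ shows that $\sup_D\|S_n[Z]-S_n[\zeta]\|=o(\chi_n)$ a.s., which proves (a).

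**Proof of (b).** By Lemma 4.3, $\sum_n\pi_n(1/A')=\infty$ for every $A'\ge A$. Apply the second Borel–Cantelli lemma, and evaluate $K_n$ at a point of $D$ nearest to $X_n$. We find that a.s. $\sup_D|K_nY_n|>(A'/A)\tau_n$ infinitely often. Hence
$$\limsup_n\sup_D|K_nY_n|/\tau_n=\infty\quad a.s. \tag{4.13}$$

On the event that $\limsup_n\sup_D|T_n^r|<\infty$, relations (4.11) and (4.1) give, a.s., $\sup_DW_n|\varphi_n-E\varphi_n|=O(w_n\tau_n)$. Taking the difference between ranks $n$ and $n-1$, we get $\sup_D|K_nY_n-EK_nY_n|=O(\tau_n)$. Since $EK_nY_n$ is bounded, this contradicts (4.13). So that event has probability zero.

**Proof of (c).** Expansion (4.10) holds for $\varphi$ as well as for $f$. Hence, uniformly on $D$,
$$\bar r_n-r=h_n^2\Big(\frac{2p}q\,\frac{b_\varphi-rb_f}f+o(1)\Big).$$
The set $D\cap\bar B(x_0,\rho)$ has a normalizing sequence that is equivalent to $L_n$. Its series converges, being dominated by $\sum_n\pi_n(2)$ up to finitely many terms. In the proof of (a) for this set we may keep the same levels $t_i$, so $\mathcal R$(ii) applies unchanged. Thus the exact law holds on it, and we conclude as in Section 4.2. ∎

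## 5. Examples

### 5.1. Density estimation

Assume $\mathcal K$, $\mathcal H$, $\mathcal P$ and $0<\nu<1$.

Let $D$ be the closure of a bounded open set. Then $L_n\sim\ln h_n^{-d}$ and $\kappa=1$. Localizing (2.2) as in Section 4.2 gives
$$\lim_n\sqrt{\frac{nh_n^d}{2\ln h_n^{-d}}}\ \sup_D|f_n^\ell-Ef_n^\ell|=\frac{1-\nu(1-\ell)}{\sqrt{1-\nu(1-2\ell)}}\ \|K\|_2\max_D\sqrt f\quad a.s.$$
For the nonrecursive estimator the first factor on the right is $1$ (Stute 1982; Giné and Guillou 2002). Here it increases with $\ell$ from $\sqrt{1-\nu}$ to $1/\sqrt{1+\nu}$. The smaller fluctuations of recursive estimators, observed at a point by Mokkadem, Pelletier and Slaoui (2009), therefore persist in the uniform norm.

Thin sets behave differently. Let $d=1$ and $D=\{0\}\cup\{2^{-j}:j\ge1\}$. Then $L_n\sim2\ln\ln n$ and $\kappa=1/2$. The sequence
$$\sqrt{\frac{nh_n}{2\ln\ln n}}\ \sup_D\frac{|f_n-Ef_n|}{\sigma_f}$$
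has upper limit $\sqrt2$ and lower limit $1$. At a single point the two values are $1$ and $0$.

### 5.2. Regression estimation

Under the standing assumptions of Theorem 3.1, let $Y=r(X)+\sqrt{V(X)}\,\xi$, where $\xi$ is independent of $X$, centred and of unit variance. Then $\mathcal R$(ii) holds. Let $K$ have compact support and be bounded away from zero near the origin, and take for $G$ a multiple of the indicator of an interval.

For small $h$ we have $P(\operatorname{dist}(X,D)\le h)\asymp N(h)h^d$. Near $D$, large values of $|Y|$ and $|\xi|$ are comparable. By Lemma 4.3 and Theorem 3.1, the exact law holds if and only if
$$E\,\Phi(|\xi|)<\infty,\qquad\text{where }\ \Phi(t)=\sum_{n:\ \tau_n<t}N_nh_n^d .$$

If $D$ is finite, Karamata's theorem gives $\Phi(t)=O(t^2)$. The finite variance is then enough.

Suppose instead that $N(h)\asymp h^{-s}$ with $0<s\le d$, and that $h_n\asymp(\ln n/n)^{1/(d+4)}$. Then $\tau_n\asymp h_n^{-2}\ln n$ and $\Phi(\tau_n)\asymp nh_n^{d-s}\asymp h_n^{-4-s}\ln n$. The exact law holds if and only if
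$$E\,\frac{|\xi|^{2+s/2}}{\{\ln(e+|\xi|)\}^{1+s/2}}<\infty .$$
When this moment is infinite, the normalized maximal error is a.s. unbounded. For instance, Student errors satisfy the condition exactly when they have at least $2+s/2$ degrees of freedom.

## 6. Appendix

**Lemma 6.1 (Bochner).** *Let $H$ be admissible, and let $g$ be integrable and continuous at every point of $D$. Then*
$$\sup_{x\in D}\int|H(u)|\,|g(x-hu)-g(x)|\,du\to0\qquad(h\to0).$$
*In particular, $\int|H((x-z)/h_i)g(z)|\,dz\le Ch_i^d$ for all $i$ and all $x\in D$.*

*Proof.* By compactness of $D$, the part of the integral where $\|hu\|\le\rho$ is uniformly small when $\rho$ is small. The rest is at most
$$\rho^{-d}\|g\|_1\sup_{\|u\|>\rho/h}\|u\|^d|H(u)|+\sup_D|g|\int_{\|u\|>\rho/h}|H|,$$
which tends to $0$ with $h$. ∎

**Theorem 6.2** (Pinelis 1994, Proposition 2.1 and Theorem 3.4). *Let $\xi_i$ be independent centred random vectors in a separable $L^\beta$ space, $2\le\beta<\infty$. Suppose that $\|\xi_i\|\le b$ and $(\beta-1)\sum_iE\|\xi_i\|^2\le s$. Then, for $t>0$,*
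$$P\Big(\max_j\Big\|\sum_{i\le j}\xi_i\Big\|\ge t\Big)\le2\exp\Big\{\frac tb-\Big(\frac tb+\frac s{b^2}\Big)\ln\Big(1+\frac{bt}s\Big)\Big\}.$$

The right side is at most $2\min\{e^{-t^2/(2s+bt)},(es/(bt))^{t/b}\}$. The real line corresponds to $\beta=2$.

We also use Chernoff's bound. If $U$ is a sum of independent variables with values in $[0,b]$, then
$$P(U\ge t)\le(eEU/t)^{t/b}\qquad(t>0). \tag{6.1}$$

**Theorem 6.3** (Kolmogorov; see Stout 1974, Theorem 5.2.2). *For each $\gamma>0$ there are $z_0,\varepsilon_0>0$ with the following property. Let $S$ be a sum of independent centred variables bounded by $b$, with variance $\sigma^2$. If $z\ge z_0$ and $zb\le\varepsilon_0\sigma$, then $P(S>z\sigma)\ge e^{-(1+\gamma)z^2/2}$.*

**Theorem 6.4** (Gärtner–Ellis; see Dembo and Zeitouni 1998, Theorem 2.3.6). *Let $s_n\to\infty$, and let $s_n^{-1}\ln Ee^{tU_n}$ converge for all real $t$ to a finite differentiable function. Then $U_n/s_n$ satisfies the large deviation principle with speed $s_n$, and the rate function is the Legendre transform of the limit.*

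**Lemma 6.5.** *Let $(\xi_{i1},\dots,\xi_{iJ})$, $i\in\mathcal I$, be finitely many independent vectors with nonnegative coordinates, each having at most one nonzero coordinate. Put $U_j=\sum_i\xi_{ij}$. Then*
$$P(U_j\le t_j\text{ for all }j)\le\prod_jP(U_j\le t_j),$$
*and the same bound holds for the events $U_j\ge t_j$.*

*Proof.* Take two nondecreasing functions of disjoint sets of coordinates of one vector, normalized to vanish at $0$. They are nonnegative and their product is zero, so their covariance is nonpositive. Each vector is thus negatively associated. This property is preserved under independent unions and under sums over disjoint sets of coordinates, and it implies both inequalities (Joag-Dev and Proschan 1983). ∎
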